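# A degree-free Bernstein inequality for power series expansion neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power series expansion neural network (PSENet) mixes different powers of the ReLU function in one layer. We ask which functions it approximates at a given rate when only the neurons are counted and their degrees are unrestricted. For one hidden layer with $M$ neurons, we prove that $\|S^{(r)}\|_{\tau}\le CM^r\|S\|_p$, where $1/\tau=r+1/p$ and $C$ is independent of the degrees and weights. In one variable, it follows that a function has PSENet error $O(M^{-\alpha})$ if and only if it has the same rate for ReLU$^k$ networks with any one fixed $k>\alpha-1$. The proof also gives the Bernstein inequality for univariate Gaussian networks with free centers and widths.

**Highlights**

- One-hidden-layer PSENets satisfy a Bernstein inequality of optimal order, uniformly in the degrees.
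- In one variable, their approximation spaces are those of free-knot splines.
- With unrestricted degrees, the best error for a fractional power is root-exponential.

## 1. Introduction

Powers of the ReLU function are a standard way to obtain high approximation order from neural networks [2, 3, 4]. For a fixed power and one input variable, shallow networks are free-knot splines, and the functions approximated at a given rate are described by Besov spaces [5, 6, 7]. Chen, Hao and He [1] introduced the PSENet, in which many powers appear together. They showed that it adapts to unknown Sobolev regularity and converges root-exponentially for certain singular functions. They left the analysis of the optimal degree for future work.

This raises a converse question. Suppose that a function is approximated at the rate $M^{-\alpha}$ by PSENets with $M$ neurons, whose degrees may grow arbitrarily fast with $M$. Would one fixed degree have given the same rate? Spline theory does not decide this, because its constants depend on the degree. In this paper we prove that the answer is yes in one variable, by establishing a Bernstein inequality in which the degree does not appear.

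## 2. The formulation of PSENet with unrestricted degrees

Let $\sigma(x)=x_+=\max\{0,x\}$ and define

$$
\Sigma_M=\Big\{\sum_{i=1}^M c_i\,\sigma^{k_i}(w_i\cdot x+\beta_i):\ c_i,\beta_i\in\mathbb R,\ w_i\in\mathbb R^d,\ k_i\in\{1,2,\dots\}\Big\}.
$$

The one-hidden-layer set $V^n_{\boldsymbol m}$ of [1] also has an affine term, which is a difference of two ReLU neurons. Thus $V^n_{\boldsymbol m}\subset\Sigma_{|\boldsymbol m|+1}$ for every $n$. Conversely, each element of $\Sigma_M$ lies in some $V^n_{\boldsymbol m}$ with $|\boldsymbol m|\le M+1$. Let $\Sigma^k_M\subset\Sigma_M$ be the set of ReLU$^k$ networks, in which all $k_i$ equal $k$.

Unless stated otherwise, $d=1$, $1\le p\le\infty$, and $\|\cdot\|_p$ is taken on $(0,1)$. We write

$$
E_M(f)_p=\inf_{S\in\Sigma_M}\|f-S\|_p,\qquad E^k_M(f)_p=\inf_{S\in\Sigma^k_M}\|f-S\|_p .
$$

For $\alpha>0$ and $0<q\le\infty$, the approximation space $\mathcal A^\alpha_q(L^p)$ is defined by the quasi-norm

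$$
\|f\|_p+\big\|\big(2^{n\alpha}E_{2^n}(f)_p\big)_{n\ge0}\big\|_{\ell^q}.
$$

Using $E^k_M$ instead defines $\mathcal A^{\alpha,k}_q(L^p)$. When $p=\infty$, target functions are assumed continuous.

We also need a class that is closed under differentiation. Let $\mathcal F_M$ consist of the functions

$$
F=A+B,\qquad A=\sum_i c_i(x-t_i)_+^{k_i},\qquad B=\sum_i c_i'(t_i'-x)_+^{k_i'}, \tag{1}
$$

with at most $M$ terms in total. The exponents are nonnegative integers, and $x_+^0$ is the Heaviside function. The points $t_i,t_i'$ are called knots. **All values and derivatives are taken classically, away from the knots.**

The class $\mathcal F_M$ is preserved by differentiation, reflection and multiplication by constants. On $(0,1)$ it contains $\Sigma_M$. If $\kappa_k$ is the number of terms of degree $k$ in (1), then

$$
F^{(k)},\ A^{(k)},\ B^{(k)}\ \text{each have at most }\kappa_k\text{ jumps},\qquad \sum_k\kappa_k\le M. \tag{2}
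$$

## 3. Oscillation and approximation properties of PSENet

Counting the zeros of derivatives cannot by itself give the Bernstein inequality. For $p<\infty$, no derivative of $(x+\varepsilon)^{-1/p}$ vanishes, yet the ratio of the two norms in the inequality is unbounded as $\varepsilon\to0$. We must show that a PSENet imitates a negative power on only $O(M)$ scales, counted over all locations together. We do this by comparing it with an increasing family of exponential sums.

### 3.1. Oscillation around exponential sums

Let $\mathcal T$ be the set of finite sums $\sum_j c_je^{-\lambda_jx}$ with $c_j,\lambda_j>0$, including the zero function. Write $T\preceq T'$ if $T'-T\in\mathcal T$. The operator $D=-d/dx$ preserves $\mathcal T$ and this order.

A *ladder of length $n$* for $F$ consists of points $a_1<b_1<\dots<a_n<b_n$, none of them a knot, and functions $T_1\preceq\dots\preceq T_n$ in $\mathcal T$ such that

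$$
F(a_i)>T_i(a_i),\qquad F(b_i)<T_i(b_i),\qquad i=1,\dots,n.
$$

The triple $(a_i,b_i,T_i)$ is a *rung*. Deleting rungs from a ladder leaves a ladder.

**Lemma 3.1.** *Let $F$ be piecewise smooth with a ladder of length $n$. If $i<n$ and $F$ has no jump in $(a_i,a_{i+1})$, then there are*

$$
a_i'\in(a_i,b_i),\qquad b_i'\in(b_i,a_{i+1})
$$

*such that $(a_i',b_i',DT_i)$ is a rung for $DF$. If $F(x)\to0$ as $x\to+\infty$, this also holds for $i=n$, with $a_{n+1}=+\infty$. The new rungs form a ladder for $DF$, and their points can be chosen outside any finite set.*

*Proof.* The function $H=F-T_i$ is positive at $a_i$ and negative at $b_i$. It is positive at $a_{i+1}$ because $T_i\le T_{i+1}$, or it tends to zero there if $a_{i+1}=+\infty$. Hence $DH>0$ on an open subinterval of $(a_i,b_i)$, and $DH<0$ on an open subinterval of $(b_i,a_{i+1})$. The new points and the functions $DT_i$ are ordered as required. ∎

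We call this operation *advancing* a rung. The next lemma is a Rolle count of the kind that is classical for Birkhoff splines [8].

**Lemma 3.2.** *Let $A$ be the first sum in (1) plus $\varepsilon e^x$, where $\varepsilon>0$. Let $N_k(y)$ be the number of sign changes of $A^{(k)}$ on $(-\infty,y)$. At a point $y$ that is neither a knot nor a zero of $A^{(k)}A^{(k+1)}$, put $v_k(y)=1$ if this product is negative and $v_k(y)=0$ otherwise. Then*

$$
N_{k+1}(y)\ge N_k(y)+v_k(y)-2\kappa_k,\qquad N_k(+\infty)\le 2M. \tag{3}
$$

*Proof.* Each $A^{(k)}$ has finitely many zeros and tends to zero at $-\infty$. Let $N=N_k(y)$. Choose $x_0<\dots<x_N=y$ at which $A^{(k)}$ alternates in sign, and put $x_{-1}=-\infty$.

If $A^{(k)}$ has no jump in $(x_{l-1},x_l)$, then $A^{(k+1)}$ takes the sign of $A^{(k)}(x_l)$ somewhere in this interval. Append the point $y$ if $v_k(y)=1$. We obtain an alternating sequence of length $N+1+v_k(y)$ with at most $\kappa_k$ entries missing. Each missing entry removes at most two sign changes, which proves the first inequality.

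For large $k$ we have $A^{(k)}=\varepsilon e^x$, so $N_k=0$. The second inequality now follows by summing the first and using (2). ∎

**Theorem 3.1.** *No function in $\mathcal F_M$, $M\ge1$, has a ladder of length $61M$.*

*Proof.* Suppose that $F=A+B$ has such a ladder, and put $J=20M$. Add $\varepsilon e^x$ to both $A$ and $F$, with $\varepsilon>0$ small enough to preserve the ladder. After a small displacement of the original points, all points below can be chosen away from the knots and the zeros of $A,\dots,A^{(J)}$.

*Step 1: advancing the ladder.* Apply Lemma 3.1 successively to $F,DF,\dots,D^{J-1}F$. At step $k$ we lose the last rung and at most $\kappa_k$ others. Hence at least $61M-J-M=2J$ rungs survive all the steps.

Keep $2J$ of them and number them from left to right. For $0\le k\le J$ we then have ladders $(a_i^k,b_i^k,D^kT_i)_{i=1}^{2J}$ for $D^kF$, with

$$
a_i^k<a_i^{k+1}<b_i^k<b_i^{k+1}.
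$$

For $c\in\{J+1,\dots,2J\}$ define

$$
y_k=b^k_{c-k}\quad(0\le k\le J),\qquad z_k=a^{k+1}_{c-k}\quad(0\le k<J).
$$

These points satisfy $y_{k+1}<z_k<y_k$.

*Step 2: choosing $c$ to control the signs of $A$.* For $0\le k<J$, let

$$
h_k=N_{k+1}(y_k)-N_{k+1}(y_{k+1})
$$

be the number of sign changes of $A^{(k+1)}$ in $(y_{k+1},y_k)$. This interval is contained in $(b^k_{c-k-1},b^k_{c-k})$. For fixed $k$, different values of $c$ therefore give disjoint intervals. By (3), the sum of $h_k$ over all $c$ and $k$ is at most $2MJ$.

Fix $c$ with $\sum_kh_k\le2M$. By (3) again,

$$
v_k(y_k)\le h_k+N_{k+1}(y_{k+1})-N_k(y_k)+2\kappa_k .
$$

The middle terms telescope, so $\sum_kv_k(y_k)\le6M$. Thus $h_k=v_k(y_k)=0$ for all but at most $8M$ indices.

Among the $10M$ pairs $\{0,1\},\{2,3\},\dots,\{J-2,J-1\}$, at least $2M$ contain no exceptional index. For such a pair $\{l,l+1\}$, the four numbers

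$$
A^{(l)}(y_l),\quad A^{(l+1)}(z_l),\quad A^{(l+1)}(y_{l+1}),\quad A^{(l+2)}(z_{l+1})
$$

have the same sign. Consequently one index $k\in\{l,l+1\}$ satisfies $D^kA(y_k)>0$ and $D^{k+1}A(z_k)<0$. Call this index *good*. Since $B=F-A$, each of the at least $2M$ good indices satisfies

$$
D^k(B-T_{c-k})(y_k)<0,\qquad D^{k+1}(B-T_{c-k})(z_k)>0. \tag{4}
$$

*Step 3: building a ladder for $B$.* For $0\le k\le J$ we construct a ladder $\Lambda_k$ for $D^kB$. Its points lie to the right of $y_k$, and its comparison functions have the form $D^kT_i$ with $i>c-k$. Start with the empty ladder $\Lambda_0$.

Since $B$ vanishes near $+\infty$, Lemma 3.1 advances every rung of $\Lambda_k$ whose interval $(a_i,a_{i+1})$ contains no jump of $D^kB$. This includes the last rung.

If $k$ is good, we also try to add a rung. Let $a$ be the first point of $\Lambda_k$, or $+\infty$ if $\Lambda_k$ is empty. The function $H=D^k(B-T_{c-k})$ is negative at $y_k$ by (4). It is positive at $a$, or tends to zero there. Unless $H$ has a jump in $(y_k,a)$, there is a point $b$ in this interval, not a knot, with $DH(b)<0$. By (4), we may then place the rung $(z_k,b,D^{k+1}T_{c-k})$ in front of the advanced rungs.

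This defines $\Lambda_{k+1}$, which has the required properties because $z_k>y_{k+1}$. The intervals in which a jump causes a loss are disjoint. Therefore

$$
|\Lambda_{k+1}|\ge|\Lambda_k|+\mathbf 1_{\{k\text{ is good}\}}-\kappa_k .
$$

For $k\ge J$, continue advancing without adding rungs. By (2), at least $2M-M>0$ rungs always remain. But $D^kB=0$ for large $k$, and the zero function has no rung because the elements of $\mathcal T$ are nonnegative. This is a contradiction. ∎

**Remark 3.1.**

1. Taking all $T_i=0$ shows that a function in $\mathcal F_M$ has fewer than $122M$ sign changes. We have not optimized the constant.
2. Between knots, Wronskian methods give degree-free polynomial bounds on the number of zeros [9, 10]. Birkhoff interpolation gives linear lower bounds on the number of shifted powers needed to represent certain polynomials [11]. The additional feature needed here is that the comparison function may change at every rung and may have any number of terms.
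3. Counting oscillations relative to an ordered family is in the spirit of Matano's lap number for parabolic equations [12].

### 3.2. The Bernstein inequality

Let $Z\subset[0,1]$ be a finite set containing $0$ and $1$. On $(0,1)\setminus Z$ define

$$
\rho(x)=\operatorname{dist}(x,Z),\qquad d\mu=\frac{dx}{\rho(x)} .
$$

The measure $\mu$ counts logarithmic scales around the points of $Z$.

**Lemma 3.3.** *For $g\in\mathcal F_M$, $\gamma\ge1$ and $\varepsilon>0$,*

$$
\mu\{x:\ \varepsilon<|g(x)|\rho(x)^\gamma\le2\varepsilon\}\le C_\gamma\,(M+|Z|).
$$

*Proof.* We may take $\varepsilon=1$. Using $g\mapsto-g$ and $x\mapsto1-x$, it suffices to estimate the set $X$ of points where $1<g\rho^\gamma\le2$ and a nearest point of $Z$ lies to the left.

Let $L\ge2$ be a constant to be chosen. Divide each component $(u,u+\ell)$ of $(0,1)\setminus Z$ into the zones

$$
L^{-n-1}\ell<x-u\le L^{-n}\ell,\qquad n=0,1,\dots .
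$$

Each zone contributes at most $\log L$ to $\mu(X)$.

Take any finite number $q$ of zones of this component that meet $X$. Discard the zone $n=0$ if present, and choose a point of $X$ in every second remaining zone. The distances of consecutive chosen points from $u$ differ by a factor of at least $L$. Grouping consecutive points gives at least $(q-3)/4$ disjoint pairs.

List the pairs from all components as $a_1<b_1<a_2<b_2<\cdots$. Let $u_i$ be the left endpoint of the component containing the $i$-th pair, and set

$$
\delta_i=a_i-u_i,\qquad \Delta_i=b_i-u_i,\qquad
\phi_i(x)=9\Delta_i^{-\gamma}e^{-(x-u_i)/\Delta_i},\qquad T_i=\sum_{j\le i}\phi_j .
$$

We claim that $(a_i,b_i,T_i)_i$ is a ladder for $g$ when $L$ is large. The $T_i$ are ordered, and

$$
T_i(b_i)\ge\phi_i(b_i)>2\Delta_i^{-\gamma}\ge g(b_i).
$$

To estimate $T_i(a_i)$, note that $\phi_j(x)\le K\Delta_j(x-u_j)^{-\gamma-1}$ for $x>u_j$, where $K$ depends only on $\gamma$. There are three contributions.

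- The term $j=i$ is at most $9\Delta_i^{-\gamma}\le 9L^{-1}\delta_i^{-\gamma}$.
- The earlier pairs in the same component have $\sum\Delta_j\le2\delta_i/L$. They contribute at most $2KL^{-1}\delta_i^{-\gamma}$.
- The pairs in an earlier component $(u,u+\ell)$ have $\sum\Delta_j\le2\ell/L$. They contribute at most $2KL^{-1}\int_u^{u+\ell}(a_i-t)^{-\gamma-1}dt$. These components are disjoint and lie to the left of $u_i$, so their total is at most $2KL^{-1}\delta_i^{-\gamma}$.

With $L=10+4K$ we get $T_i(a_i)<\delta_i^{-\gamma}<g(a_i)$, proving the claim.

By Theorem 3.1 there are fewer than $61M$ pairs. Hence $X$ meets at most $244M+3|Z|$ zones, and the lemma follows. ∎

We can now prove the main inequality.

**Theorem 3.2.** *Let $r\ge1$ be an integer, $1\le p\le\infty$ and $1/\tau=r+1/p$. Every $S\in\Sigma_M$ satisfies*

$$
\|S^{(r)}\|_\tau\le C_{r,p}\,M^r\,\|S\|_p . \tag{5}
$$

*Proof.* Assume $\|S\|_p>0$, and put $g=S^{(r)}$ and $\gamma=1/\tau$. Let $Z$ consist of $0$, $1$, the knots in $(0,1)$, and the points inside polynomial pieces where $g$ or $g'$ changes sign. By Remark 3.1, $|Z|\le247M$. On each component of $(0,1)\setminus Z$, the function $g$ does not change sign and $|g|$ is monotone.

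Set $W=|g|\rho^\gamma$ and $I_x=(x-\rho(x)/2,\,x+\rho(x)/2)$. On one half of $I_x$ we have $|g|\ge|g(x)|$. This half has length $(r+1)h$, where $h=\rho(x)/(2r+2)$. For $y$ in its first subinterval of length $h$, the $r$-th forward difference satisfies $|\Delta_h^rS(y)|\ge h^r|g(x)|$. Taking the $L^p$ norm in $y$ gives

$$
W(x)\le C\|S\|_{L^p(I_x)}.
$$

If $y\in I_x$, then $|x-y|<\rho(y)$ and $\rho(x)\ge2\rho(y)/3$. Thus $\mu\{x:y\in I_x\}\le3$. By Fubini's theorem, or directly if $p=\infty$,

$$
\|W\|_{L^p(\mu)}\le C_0\|S\|_p. \tag{6}
$$

Let $\varepsilon_0=C_0M^{-1/p}\|S\|_p$. If $p=\infty$, then $W\le\varepsilon_0$. If $p<\infty$, then $\tau<p$, and (6) gives

$$
\int_{W>\varepsilon_0}W^\tau d\mu\le\varepsilon_0^{\tau-p}\int W^pd\mu\le M\varepsilon_0^\tau .
$$

In both cases, Lemma 3.3 applied to the dyadic ranges below $\varepsilon_0$ gives

$$
\int_{W\le\varepsilon_0}W^\tau d\mu\le CM\sum_{j\ge0}(2^{-j}\varepsilon_0)^\tau\le CM\varepsilon_0^\tau .
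$$

Since $\gamma\tau=1$, we have $W^\tau d\mu=|g|^\tau dx$. Hence $\|g\|_\tau\le CM^{1/\tau}\varepsilon_0\le CM^r\|S\|_p$. ∎

**Remark 3.2.**

1. Both exponents are optimal. A sum of $m$ translated B-splines of degree $r+1$, with adjacent supports of length $1/m$, uses $O(m)$ neurons and has norm ratio of order $m^r$. The single neuron $x^k$, with $k\to\infty$, shows that $\tau$ cannot be increased.
2. The closest earlier inequalities are Petrushev's for splines of fixed degree [5] and Pekarskii's for rational functions [13]. For $p>1$ and degrees at most $n$, applying the latter on each polynomial piece gives the factor $(nM)^r$. Theorem 3.2 removes $n$ entirely. An earlier estimate depending only on the number of terms is the interior pointwise inequality of Borwein and Erdélyi for exponential sums [14].
3. In $d$ variables, the restriction of $S\in\Sigma_M$ to a line again belongs to $\Sigma_M$. Integrating the $\tau$-th power of (5) over parallel lines and using Hölder's inequality gives
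$$
\|\partial_j^rS\|_{L^\tau((0,1)^d)}\le C_{r,p}M^r\|S\|_{L^p((0,1)^d)},
$$
with a constant independent of $d$.

### 3.3. Comparison with ReLU$^k$ networks

We first approximate a PSENet by a network of fixed degree. The knots are placed by the equidistribution principle of de Boor [15].

**Lemma 3.4.** *For $k,N\ge1$ and $S\in\Sigma_M$,*

$$
E^k_N(S)_p\le C_{k,p}\Big(\frac MN\Big)^{k+1}\|S\|_p .
$$

*Proof.* Take $r=k+1$, and let $g,Z,\gamma,\tau$ be as in the proof of Theorem 3.2. Consider an interval $I=(a,b)$ that contains no point of $Z$. By reflection, assume that $|g|$ is nonincreasing on $I$. Then $(t-a)^\gamma|g(t)|\le\|g\|_{L^\tau(I)}$ for $t\in I$.

Let $P$ be the Taylor polynomial of $S|_I$ of degree $k$ at $b$. The integral remainder and Minkowski's inequality give

$$
\|S-P\|_{L^p(I)}\le\int_a^b(t-a)^{\gamma-1}|g|\,dt
=\int_a^b\big((t-a)^\gamma|g|\big)^{1-\tau}|g|^\tau dt\le\|g\|_{L^\tau(I)}.
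$$

Divide $(0,1)$ into $m$ intervals on which $|g|^\tau$ has equal integrals, and refine this partition by $Z$. Summing the local errors, we obtain a piecewise polynomial $P$ with at most $m+|Z|$ pieces such that

$$
\|S-P\|_p\le m^{1/p-1/\tau}\|g\|_\tau\le C(M/m)^r\|S\|_p .
$$

If $p=\infty$, add a linear function on each piece so that $P$ interpolates $S$ at the endpoints. This makes $P$ continuous and at most doubles the error.

The function $P$ is a combination of the functions $(x-t)_+^j$, $0\le j\le k$, where $t$ runs over the left endpoints of the pieces. Up to a constant factor, each of these is a limit of difference quotients of $(x-t)_+^k$ in $t$, using the knots $t,t-h,\dots,t-kh$. The convergence holds in $L^p$ for $p<\infty$. It is uniform on $[0,1]$ if $j\ge1$ or $t=0$, and these are the only terms in a continuous $P$. Thus $P$ is a limit of ReLU$^k$ networks with $r(m+|Z|)$ neurons.

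Choose $m=\lfloor N/(2r)\rfloor$ if this number is at least $|Z|$. Otherwise $N\le CM$, and the zero network gives the estimate. ∎

We also use Petrushev's theorem ([5]; see [6, Chapter 12]). It states that, for $p<\infty$, $0<\alpha<k+1$ and $1/\tau=\alpha+1/p$, the $L^p(0,1)$ approximation space with parameters $(\alpha,\tau)$ of free-knot piecewise polynomials of degree at most $k$ is the Besov space $B^\alpha_{\tau,\tau}(0,1)$, with equivalent quasi-norms. By the conversion in the last proof, this space is also $\mathcal A^{\alpha,k}_\tau(L^p)$.

**Theorem 3.3.** *Let $1\le p\le\infty$, $k\ge1$, $0<\alpha<k+1$ and $0<q\le\infty$. Then $\mathcal A^\alpha_q(L^p)=\mathcal A^{\alpha,k}_q(L^p)$, with equivalent quasi-norms. In particular, for every $f$,*

$$
E_M(f)_p=O(M^{-\alpha})\quad\Longleftrightarrow\quad E^k_M(f)_p=O(M^{-\alpha}).
$$

*If $p<\infty$, then for every $\alpha>0$ and $1/\tau=\alpha+1/p$,*

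$$
\mathcal A^\alpha_\tau(L^p)=B^\alpha_{\tau,\tau}(0,1).
$$

*Proof.* One inclusion follows from $\Sigma^k_M\subset\Sigma_M$.

For the other, put $r=k+1$, $e_i=E_{2^i}(f)_p$ and $e_{-1}=\|f\|_p$. Fix $n$ and $\varepsilon>0$. Let $S_{-1}=0$, and for $0\le i\le n$ choose $S_i\in\Sigma_{2^i}$ with $\|f-S_i\|_p\le e_i+\varepsilon$. Then $S_i-S_{i-1}$ belongs to $\Sigma_{2^{i+1}}$ and has norm at most $2e_{i-1}+2\varepsilon$.

Choose $\theta\in(\alpha/r,1)$, and apply Lemma 3.4 to this difference with $N_i=\lceil2^{i+\theta(n-i)}\rceil$ neurons. Since $\theta<1$, we have $\sum_{i\le n}N_i\le2^{n+n_0}$ for an integer $n_0$ depending only on $\theta$. Adding the approximants and letting $\varepsilon\to0$ yields

$$
2^{n\alpha}E^k_{2^{n+n_0}}(f)_p\le2^{n\alpha}e_n+C\sum_{i=0}^n2^{-(\theta r-\alpha)(n-i)}\,2^{i\alpha}e_{i-1}.
$$

Convolution with a decaying geometric sequence is bounded on $\ell^q$ for every $q>0$. This proves the equivalence. The last assertion follows from Petrushev's theorem with any $k\ge1$ such that $k+1>\alpha$. ∎

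**Remark 3.3.** The equivalence holds for each individual function, in the same norm and without a logarithmic loss. In terms of algebraic rates in one variable, it answers the question about the degree raised in [1]: whenever the rate $M^{-\alpha}$ is attainable, the single degree $\max\{1,\lfloor\alpha\rfloor\}$ attains it.

## 4. Examples

### 4.1. Singular functions

Fractional powers are among the test functions in [1]. They show that unbounded degrees do help beyond algebraic rates, and Theorem 3.1 limits this gain.

**Theorem 4.1.** *For $0<\nu<1$ there are $c,C>0$ such that*

$$
c\,e^{-C\sqrt M}\le E_M(x^\nu)_\infty\le C\,e^{-c\sqrt M}.
$$

*Proof.* The upper bound is the classical geometric mesh construction [16, 1]. On $[2^{-i},2^{1-i}]$, $1\le i\le n$, the Taylor polynomial of degree $n$ at the midpoint has error $O(3^{-n})$. On $[0,2^{-n}]$, the zero function has error $2^{-n\nu}$. Linear corrections make the approximant continuous, and it then uses $O(n^2)$ neurons.

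For the lower bound, let $\omega\ge1$. We use the identity

$$
\int_0^\infty(1-e^{-\lambda x})\lambda^{-1-z}d\lambda=-\Gamma(-z)x^z,\qquad 0<\operatorname{Re}z<1.
$$

For some real $\varphi$, it gives

$$
f_\omega(x):=\int_0^\infty(1-e^{-\lambda x})\frac{1+\cos(\omega\log\lambda)}{|\Gamma(-\nu)|\,\lambda^{1+\nu}}\,d\lambda
=x^\nu\big(1+\eta\cos(\omega\log x+\varphi)\big).
$$

Here $\eta=|\Gamma(-\nu-i\omega)/\Gamma(-\nu)|\ge c\,e^{-2\omega}$ by Stirling's formula.

Put $n=61(M+1)$ and $x_*=e^{-(2n+2)\pi/\omega}$. There are $2n$ increasing points in $[x_*,1)$ where the cosine takes the values $1,-1,1,-1,\dots$. Suppose that $S\in\Sigma_M$ and $\|S-x^\nu\|_\infty<\eta x_*^\nu$. Then $f_\omega-S$ has these alternating signs.

The weight in the integral is nonnegative. A Riemann sum therefore approximates $f_\omega$ at these points by $K-T$, with $K$ constant and $T\in\mathcal T$, while preserving the signs. After moving the points off the knots, we get a ladder of length $n$ for $K-S\in\mathcal F_{M+1}$, with all $T_i=T$. This contradicts Theorem 3.1.

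Hence $E_M(x^\nu)_\infty\ge\eta x_*^\nu$, and $\omega=\sqrt M$ gives the result. ∎

The lower bound of DeVore and Scherer [16] counts every coefficient of every polynomial piece. Theorem 4.1 counts only the nonzero truncated powers.

For fixed $k$, a network with $M$ neurons is a polynomial on some subinterval of $[1/2,1]$ of length $1/(2M+2)$. A difference of order $k+1$ there gives $E^k_M(x^\nu)_\infty\ge cM^{-k-1}$. Thus Theorem 3.3 does not extend to $\alpha>k+1$.

### 4.2. Gaussian networks

The Bernstein inequality in Besov spaces for Gaussians with free centers and widths is shown in [17] to fail in dimensions $d\ge2$. The one-dimensional upper bound is recorded there as open. It follows from our argument because Theorem 3.1 is uniform in the degrees.

**Theorem 4.2.** *Let $1\le p<\infty$, $\alpha>0$ and $1/\tau=\alpha+1/p$. Every $G=\sum_{i=1}^Mc_ie^{-s_i(x-t_i)^2}$, with $c_i,t_i\in\mathbb R$ and $s_i>0$, satisfies*

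$$
|G|_{B^\alpha_{\tau,\tau}(\mathbb R)}\le C_{\alpha,p}\,M^\alpha\,\|G\|_{L^p(\mathbb R)} .
$$

*Proof.* Let $s>0$, $b\in\mathbb R$ and $k=\lceil\lambda^2/(2s)\rceil$. Expanding the logarithm shows that, locally uniformly as $\lambda\to\infty$,

$$
e^{\lambda x}\Big(1-\frac{(\lambda-b)x}{k}\Big)_+^k\longrightarrow e^{bx-sx^2}.
$$

Thus $G=\lim e^{\lambda x}F_\lambda$ with $F_\lambda\in\mathcal F_M$, and the knots of $F_\lambda$ tend to $+\infty$.

A ladder is defined by finitely many strict inequalities. A ladder $(a_i,b_i,T_i)$ for $G$ therefore gives a ladder $(a_i,b_i,e^{-\lambda x}T_i)$ for $F_\lambda$ when $\lambda$ is large. Hence $G$ has no ladder of length $61M$. By difference quotients, $G^{(j)}$ is a limit of sums of $(j+1)M$ Gaussians, so it has no ladder of length $61(j+1)M$. The same holds after scalar multiplication and reflection.

Apart from continuity and piecewise smoothness, these ladder bounds are all that Lemma 3.3, Theorem 3.2 and Lemma 3.4 use. Consequently, for every fixed $k\ge1$,

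$$
E^k_N(G)_p\le C\min\{1,(M/N)^{k+1}\}\,\|G\|_p .
$$

Taking $k+1>\alpha$ and applying Petrushev's theorem proves the asserted inequality on $(0,1)$. Both sides scale in the same way under dilation, and the class of Gaussian sums is invariant under affine changes of variable. The inequality therefore holds on every $(-R,R)$ with the same constant. Letting $R\to\infty$ completes the proof. ∎

## 5. Conclusion

We proved a Bernstein inequality for one-hidden-layer PSENets that depends on the number of neurons and not on their degrees. In one variable it identifies the functions approximated at each algebraic rate, and it shows that one fixed degree attains any such rate. Growing degrees are needed for faster convergence, as in the root-exponential approximation of fractional powers. The inequality also holds in several variables, but we have not characterized the approximation spaces there. The endpoint $\alpha=k+1$ and networks with more hidden layers are not treated here.
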